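# The Design of Sample Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

How much can an evaluator learn from a biased researcher who holds a known number $k$ of i.i.d. observations and can show only $n$ of them? We optimize over all rules the evaluator could announce. For simple hypothesis testing with a monotone likelihood ratio we prove a square law. Along any sequence of problems, the errors of the best rule vanish if and only if they vanish for an evaluator who sees the $m$ highest observations, where $1/m=1/n^2+1/k$ up to rounding. For two fixed distributions with finite relative entropies and a fixed ratio $n/k\in(0,1)$, we find the optimal error exponents exactly. Showing the $n$ highest observations misses the optimal Bayesian exponent whenever the likelihood ratio is strictly increasing. In regular models with local alternatives, the full-information payoff is asymptotically attainable in every monotone decision problem if and only if $n/\sqrt k\to\infty$. With two actions, and a researcher free to stay silent, the evaluator needs no commitment.

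*Keywords:* Selective disclosure; Comparison of experiments; Hard evidence; Mechanism design; Error exponents

*JEL codes:* D82, D83, C12, C72

## 1 Introduction

A firm has tested a drug on $k$ patients, and a regulator can examine the records of $n$. The firm wants approval whatever the true effect. It cannot forge a record, but it chooses which records to submit. How should the regulator respond to submissions, and how much can she hope to learn?

Di Tillio, Ottaviani, and Sørensen (2018, 2021), henceforth DOS, study the equilibrium in which the researcher submits the best outcomes. They give conditions on the reverse hazard rate under which this is better or worse for the evaluator than random sampling. Their 2018 paper sets the other equilibria aside and leaves the design of policy responses open. We take up the design question by comparing two arrangements:

- **Maximal Selection.** The evaluator sees the $n$ highest of the $k$ observations.
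- **Designed Selection.** The evaluator announces any map from reports to actions. The researcher then submits the most advantageous report of at most $n$ observations.

An example shows why design matters. Suppose $N$ of the $k$ patients recovered, with $N/k$ near one half. A random sample measures $N$ with relative error of order $1/\sqrt n$. Instead, let the regulator publish a long random list of panels of $n$ patients, and approve if the firm produces a listed panel in which everyone recovered. The expected number of such panels is roughly proportional to $N^n$, so raising $N$ by a factor $1+z/n$ multiplies it by about $e^z$. Whether the firm can comply therefore locates $N$, relative to a threshold, with relative error of order $1/n$.

This counting device is familiar in computer science. It leaves the statistical questions unanswered. Outcomes are rarely binary, the $k$ observations are themselves noisy, and some quite different rule might do much better.

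Our first main result determines which testing problems can be solved by any rule at all. Under the monotone likelihood ratio property alone, and for all $1\le n\le k$, Theorem 1 shows that designed selection makes both errors small exactly when maximal selection does so with sample size
$$m(n,k)=\left\lceil\Big(\frac1{n^2}+\frac1k\Big)^{-1}\right\rceil .\tag{1}$$
The experiments of DOS thus describe the limits of all disclosure rules, but at a different sample size. When $k$ is large, design squares the sample.

Our second main result gives the exact value of design, measured by error exponents, when a fixed fraction of a large data set can be shown. For fixed distributions with finite relative entropies, Theorem 2 expresses this value as the information in the whole data set minus the least information that can be left in the hidden part. The optimal report makes the hidden observations resemble data from the low state as closely as possible. If the likelihood ratio is strictly increasing, the error under maximal selection is larger by an exponential factor.

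Theorem 3 covers monotone decision problems with any finite number of actions, in regular models with local alternatives. Showing slightly more than $\sqrt k$ observations, in order of magnitude, is necessary and sufficient for the evaluator to do asymptotically as well as if she saw all $k$. With a strictly increasing score, maximal selection needs $k-o(k)$.

With two actions, these conclusions are insensitive to the evaluator's powers. If the researcher may stay silent, every rule is matched or beaten by an equilibrium without commitment. In the other direction, conversation and secret random audits improve none of our bounds.

**Related Literature.** Disclosure of the best $n$ observations goes back to Milgrom (1981). The most complete information comparisons are in DOS and in Di Tillio, Ottaviani, and Sørensen (2026), which treats general order statistics and their large-sample limits. Farina, Fréchette, Ispano, Lizzeri, and Perego (2026) study selective disclosure in the laboratory.

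On design, Fishman and Hagerty (1990) show that limiting discretion can help when one signal is disclosed. Glazer and Rubinstein (2004, 2006) formulate the general problems of optimal verification and optimal persuasion rules, and prove that optimal rules are credible; see also Sher (2011). Our model is an instance of their framework, and Proposition 3 adapts their credibility result to continuous data. Our contribution is to evaluate the optimum for i.i.d. samples. Gao (2022) studies a sender whose amount of data is unknown, Antić and Chakraborty (2024) study sender-optimal selection of facts, and Wang (2026) studies the communication needed under limited verification.

Certifying a count by exhibiting a few elements that pass a random test is due to Goldwasser and Sipser (1986), and is developed by Chaidos, Kiayias, Reyzin, and Zinovyev (2024). O'Donnell and Wimmer (2007), using a construction of Talagrand (1996), approximate the majority of $k$ fair bits by a disjunction of conjunctions of order $\sqrt k$ bits each. Boppana's (1997) bound shows that this order is needed. These results contain the essence of Theorem 3(i) for fair binary data. The proof of Theorem 2 uses the large-deviation methods of Chernoff (1952) and Hoeffding (1965), and the clipped densities of Huber (1965). We know of no earlier counterpart to Theorem 1 or Theorem 2.

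## 2 Setup

A researcher observes a *presample* $x=(x_1,\dots,x_k)$ of i.i.d. real observations with density $f(\cdot|\theta)$. The size $k$ is common knowledge. The densities have the monotone likelihood ratio (MLR) property. An evaluator has a prior on $\theta$, finitely many actions $a_1<\dots<a_L$, and a bounded payoff $u$. Her problem is *monotone*: the gain from replacing $a_j$ by $a_{j+1}$ is nonpositive up to some state $\theta_j$ and nonnegative above it, where $\theta_1\le\dots\le\theta_{L-1}$. The researcher always prefers higher actions.

**Reports and Rules.** A *report* $(S,x_S)$ consists of a set $S\subseteq\{1,\dots,k\}$ with $|S|\le n$ and the true values of those observations. The empty report is *silence*. A *rule* is a measurable map from reports to actions. The researcher obtains the highest action that any of his reports induces.

Random sampling corresponds to a rule that responds to one fixed set $S$. Maximal selection corresponds to a rule that responds monotonically to every report of size $n$, ignoring labels, and gives $a_1$ to shorter reports. The evaluator may draw her rule by a public lottery. This is only a convenience, because some realization is at least as good as the average.

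**Simple Hypothesis Testing.** Our leading case has two states and two actions, rejection and acceptance. Observations have law $P$ in the low state and $Q$ in the high state, with densities $p$ and $q$. Let $\varphi(x)$ be the probability that presample $x$ is accepted, and write $P^k\varphi$ for its expectation under $P$. The false positive and false negative rates are
$$\alpha=P^k\varphi,\qquad \beta=Q^k(1-\varphi).$$
Let $e^*(n,k)$ be the infimum of $\alpha+\beta$ over all rules. Let $e^{\max}(n,k)$ be its minimum over tests based on the $n$ highest observations. For fixed positive prior probabilities and error costs, the evaluator's expected loss is within constant factors of $\alpha+\beta$.

We write $D(Q\|P)=\int q\log(q/p)$ for relative entropy and $\operatorname{Aff}(P,Q)=\int\sqrt{pq}$ for Hellinger affinity. The inequality $W\le\lambda P$ means that $W(B)\le\lambda P(B)$ for every event $B$.

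## 3 Value of Design

We begin with one restriction that every rule obeys and one family of rules that is always available.

**Proposition 1.** *If $W$ and $P$ are distributions with $W\le\lambda P$, then under every two-action rule $W^k\varphi\le\lambda^nP^k\varphi$.*

The exponent is $n$ rather than $k$ because a successful report stays available when the other observations change.

For the construction, fix a function $g\ge0$. Publicly draw an independent standard exponential variable $\xi_{\mathbf i}$ for each tuple $\mathbf i\in\{1,\dots,k\}^n$. Give the tuple the score
$$\big(g(x_{i_1})\cdots g(x_{i_n})/\xi_{\mathbf i}\big)^{1/n},$$
and give each report the highest score of a tuple drawn from it. If actions increase with the score, the outcome is determined by the highest score $T$ among all tuples.

**Proposition 2.** *For every presample $x$ and every $c>0$,*
$$\Pr(T>c\mid x)=1-\exp\Big[-\Big(\frac1c\sum_{i=1}^kg(x_i)\Big)^n\Big].$$
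*Equivalently, $T$ is distributed as $\xi^{-1/n}\sum_ig(x_i)$, with $\xi$ an independent standard exponential variable.*

This is the identity behind the logit model (McFadden, 1974). It lets the evaluator measure any nonnegative sum over the whole presample with relative error of order $1/n$.

### 3.1 The Square Law

Let $m=m(n,k)$ be as in (1). Then $m=k$ when $n=k$, and $1\le m<k$ otherwise. For $n<k$, choose $t$ with $P(X>t)=m/k$, let $P'$ and $Q'$ be the laws conditional on $X>t$, and define
$$\lambda=\frac{Q(X>t)}{P(X>t)},\qquad h=1-\operatorname{Aff}(P',Q'),\qquad \Delta=n(\lambda-1)+mh .$$
The first term of $\Delta$ measures the information in the number of observations above $t$. The second measures the information in their values.

**Theorem 1.** *Take any sequence of simple testing problems with the MLR property, in which $P$, $Q$ and $1\le n\le k$ may all vary. Then*
$$e^*(n,k)\to0\quad\Longleftrightarrow\quad e^{\max}\big(m(n,k),k\big)\to0 .$$
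*If $k\to\infty$ and $n<k$, both statements are equivalent to $\Delta\to\infty$.*

Because the sequence is arbitrary, the result is uniform. For every $\varepsilon>0$ there is an $\varepsilon'>0$, independent of $P,Q,n,k$, such that whenever one of the two errors is below $\varepsilon'$ the other is below $\varepsilon$. The theorem does not say that they vanish at the same speed.

To see where (1) comes from, count the observations above $t$ in the low state. This count has relative standard deviation $\sqrt{1/m-1/k}$, which (1) equates to the resolution $1/n$ of Proposition 2. For sums over observations above $t$, the noise of the lottery is then of no larger order than sampling noise. The evaluator can in effect use all those observations.

Conversely, suppose the count does not separate the states. Then $\lambda=1+O(1/n)$, and by MLR every observation below $t$ has likelihood ratio at most $\lambda$. Those observations may be very informative together. But Proposition 1 prevents any rule from extracting that information from a researcher who wants acceptance.

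### 3.2 Exact Error Exponents

Now fix $P\ne Q$ with $D(Q\|P)$ and $D(P\|Q)$ finite. Fix $\rho\in(0,1)$ and let $n=\lceil\rho k\rceil$.

Think of a distribution $R\ll P$, with density $r$, as the composition of a large presample. If the hidden observations have composition $V$, then $(1-\rho)V\le R$. Define
$$\mathcal E(R)=D(R\|P)-(1-\rho)D(V_R\|P),\qquad v_R=\frac{\min\{r,\tau p\}}{1-\rho},\tag{2}$$
where $\tau$ makes $v_R$ a probability density. When $D(R\|P)$ is finite, the proof below shows that $V_R$ is the feasible hidden composition closest to $P$ in relative entropy.

For $\lambda>1$, let $w_\lambda=\min\{cq,\lambda p\}$, where $c$ makes this a probability density, and let $w_1=p$.

**Theorem 2.** *Under these assumptions, as $k\to\infty$:*

*(i) For each $\varepsilon\in(0,1)$, the infimum of $\alpha$ over rules with $\beta\le\varepsilon$ is $\exp[-k\mathcal E(Q)+o(k)]$.*

*(ii) $e^*(n,k)=\exp[-kC+o(k)]$, where*
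$$C=\min_R\max\{D(R\|Q),\mathcal E(R)\}=\min_{\lambda\ge1}\ \sup_{0<s<1}\Big\{s\rho\log\lambda-\log\int q^{1-s}w_\lambda^{s}\Big\}.$$

*(iii) If $q/p$ is strictly increasing, then $\limsup\,-\frac1k\log e^{\max}(n,k)<C$.*

Parts (i) and (ii) do not use MLR.

Formula (2) says which observations should be shown. Of a typical high-state presample, the researcher shows the portion $(q-\tau p)_+$ and hides the rest. So a fraction $(1-\tau p(x)/q(x))_+$ of the observations near $x$ is shown. Some very favorable observations stay hidden, while some less favorable ones are shown.

Hiding favorable observations is useful because it gives a high-state researcher exponentially many ways to assemble the required report. The evaluator can then disallow almost all sets of labels at little risk to him, and this greatly reduces the chances of a low-state researcher. A report that exhausts the highest observations leaves no such slack.

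### 3.3 Monotone Decision Problems

Suppose the family is differentiable in quadratic mean at an interior state $\theta_0$, with score $\dot\ell$ and Fisher information $I>0$. In a *local problem* the state is $\theta_0+z/\sqrt k$. The parameter $z$ has a fixed prior with bounded support, and $u(z,a)$ is a fixed bounded payoff defining a monotone problem. Let $n$ depend on $k$. Call an arrangement *efficient* if, in every local problem, its best payoff is within $o(1)$ of the payoff from observing the whole presample.

**Theorem 3.** *(i) Designed selection is efficient if and only if $n/\sqrt k\to\infty$. (ii) If $\dot\ell$ is strictly increasing, maximal selection is efficient only if $n/k\to1$.*

For sufficiency, the evaluator applies Proposition 2 to a truncated score, shifted to be positive. Its sum has relative fluctuations of order $1/\sqrt k$, which swamp the noise of the lottery.

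## 4 Applications

Let $x_i=\theta+\varepsilon_i$, and let $\delta>0$ be the difference between the two states.

**Normal Noise.** Theorem 1 identifies the smallest treatment effect that a trial can establish.

**Corollary 1.** *With standard normal noise, let $k\to\infty$ while $\delta$ and $n\le k$ vary arbitrarily. Then*
$$e^*(n,k)\to0\iff\delta^2n^2\log(1+k/n^2)\to\infty,$$
$$e^{\max}(n,k)\to0\iff\delta^2n\log(1+k/n)\to\infty .$$

Random sampling requires $\delta^2n\to\infty$. If $k=n^3$, maximal selection raises the effective sample size from $n$ to order $n\log n$. Design raises it to order $n^2\log n$.

**Logistic Noise.** With standard logistic noise, $q\ge e^{-\delta}p$. If $\rho\ge1-e^{-\delta}$, then $V_Q=P$ and $\mathcal E(Q)=D(Q\|P)$. For $\delta=0.1$, showing a tenth of the data yields the same false positive exponent, at fixed power, as showing all of it.

**Exponential Noise.** Design does not always help. With standard exponential noise, $Q\le e^\delta P$, so Proposition 1 gives $1-\beta\le\min\{1,e^{n\delta}\alpha\}$. A cutoff on the minimum of $n$ random observations attains this bound. DOS show that random sampling beats maximal selection here. In simple testing it is in fact optimal among all rules, for every $n$ and $k$.

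## 5 Selection without Commitment

Now let the researcher report first and the evaluator respond. As in DOS, the solution concept is Bayes Nash equilibrium. Our game makes the labels of reported observations explicit and, unlike theirs, permits shorter reports, including silence.

**Proposition 3.** *With two actions and any prior, for every rule there is an equilibrium giving the evaluator at least the payoff of that rule. No equilibrium gives her more than the supremum over rules.*

Theorems 1 and 2(ii) therefore describe the evaluator's best equilibria. Under the assumptions of Theorem 2(iii), her loss in the maximal selection equilibrium is exponentially larger than in other equilibria of the same game.

In the equilibrium we construct, unsuccessful researchers stay silent. With two states, normal noise and $n<k$, every report is consistent with a presample that calls for rejection. Skeptical beliefs then also justify rejection off the equilibrium path.

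## 6 Extensions

**Audits.** In an *audit mechanism* the parties exchange arbitrary messages. The evaluator, who may randomize in secret, adaptively inspects at most $n$ observations and then accepts or rejects. Let $\varphi(x)$, assumed measurable, be the supremum of the acceptance probabilities the researcher can obtain with presample $x$. Rules are a special case.

**Proposition 4.** *Proposition 1 holds for audit mechanisms. Theorems 1 and 2, and necessity in Theorem 3(i), remain true when the evaluator optimizes over audit mechanisms in two-action problems.*

**Unlabeled Observations.** The lotteries used for Theorems 1–3 need labels only to index independent random draws. They can instead index the draws by the cells of a fine grid in which the reported values lie. When the $k$ observations occupy distinct cells, the outcome has the same conditional distribution as before. For given $k$ and a given prior, a fine enough grid makes the remaining event as unlikely as desired. Under commitment, the theorems therefore hold without labels.

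## 7 Conclusion

The value of selected data depends on which selections the evaluator agrees to consider. In simple testing with MLR, the best rule with $n$ observations solves the same problems as maximal selection with $(n^{-2}+k^{-1})^{-1}$ observations. With a fixed disclosed fraction, the optimal exponents are reached by leaving behind data that look as much as possible like the low state.

We have taken the presample size to be known and have ignored the researcher's cost of searching a long list. The case of a privately chosen presample size remains open, as does equilibrium implementation with more than two actions.

## A Proofs

**Proof of Proposition 1.** Write $P=\lambda^{-1}W+(1-\lambda^{-1})V$ for a distribution $V$. Draw $y\sim W^k$. Independently keep each coordinate with probability $1/\lambda$, and otherwise replace it by a draw from $V$. The result $x$ has law $P^k$. If $y$ has an accepted report, that report survives in $x$ with probability at least $\lambda^{-n}$. □

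**Proof of Proposition 2.** Given $x$, the variable $T^{-n}$ is a minimum of independent exponential variables with rates $g(x_{i_1})\cdots g(x_{i_n})$. These rates sum to $(\sum_ig(x_i))^n$. □

**Proof of Theorem 1.** We may argue along subsequences. If $n=k$, both arrangements give full information. Suppose $k$ is bounded and either error vanishes. Then the total variation distance between $P$ and $Q$ tends to one. By MLR there are cutoffs $y$ with $P(X>y)\to0$ and $Q(X>y)\to1$. Accepting when some observation exceeds $y$ makes both errors vanish.

So let $k\to\infty$ and $n<k$. Put
$$a=m/k,\qquad b=1-a,\qquad d=(\lambda-1)a\in[0,b],\qquad \omega=n(\lambda-1).$$
The number $m_0=kn^2/(k+n^2)$ satisfies $m_0\ge n/2$, $k-m_0\ge1$ and $km_0/(k-m_0)=n^2$. Rounding raises $m_0$ and lowers $k-m_0$ by factors of at most two. Hence
$$m\ge n/2,\qquad n^2\le m/b\le4n^2.\tag{3}$$
By MLR,
$$q\le\lambda p\ \text{ on }(-\infty,t],\qquad q\ge(1-d/b)\,p\ \text{ on }(t,\infty),\tag{4}$$
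and $Q(X>y)\ge\lambda P(X>y)$ for $y\ge t$.

Let $N$ count the observations above $t$. Under $P$ it has mean $m$ and variance $mb\le m^2/n^2$. Under $Q$ it has mean $\lambda m$ and variance at most $\lambda mb$.

We also use the following consequence of Proposition 2, obtained with cutoff $c=\sqrt{c_0c_1}$:

$(*)$ Suppose $\sum_ig(x_i)\le c_0$ with $P^k$-probability tending to one, $\sum_ig(x_i)\ge c_1$ with $Q^k$-probability tending to one, $c_0>0$, and $(c_1/c_0)^n\to\infty$. Then $e^*(n,k)\to0$.

Every subsequence has a further subsequence in one of the next three cases. We show that both errors stay away from zero in the first, and that both vanish in the other two.

*Case 1: $\Delta$ is bounded.* Then $\lambda\le\lambda^n\le e^\omega$ is bounded. Let $W$ have density $q$ below $t$ and $\lambda p$ above $t$. This is a probability density, $W\le\lambda P$ by (4), and
$$\operatorname{Aff}(Q,W)=1-\lambda ah=1-O(1/k).$$
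For any rule, split the affinity of the product laws using $1=\varphi+(1-\varphi)$. The Cauchy–Schwarz inequality and Proposition 1 give
$$\operatorname{Aff}(Q,W)^k\le\sqrt{W^k\varphi}+\sqrt\beta\le\sqrt{e^\omega\alpha}+\sqrt\beta .$$
So $e^*(n,k)$ stays away from zero.

For maximal selection, let $P_t,Q_t$ be the laws of the censored observation $\max\{X,t\}$. By (3),
$$\operatorname{Aff}(P_t,Q_t)=\sqrt{b(b-d)}+\sqrt{a(a+d)}\,(1-h)\ge1-\frac{d^2}{2ab}-\sqrt\lambda\,ah\ge1-\frac{2\omega^2+\sqrt\lambda\,mh}{k}.$$
Let $G$ be the distribution proportional to the geometric mean of $P_t$ and $Q_t$. Before normalization, its atom at $t$ has mass $b\sqrt{1-d/b}$. By (4), its mass above $t$ is at least $a\sqrt{1-d/b}$. So $G(X>t)\ge m/k$. An integer mean of a binomial distribution is also a median (Kaas and Buhrman, 1980), so $G^k(N\ge m)\ge1/2$.

On $\{N\ge m\}$ the censored data determine the $m$ highest observations. Split this event according to the decision of any test based on those observations, and apply Cauchy–Schwarz:
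$$\tfrac12\operatorname{Aff}(P_t,Q_t)^k\le\int_{\{N\ge m\}}\sqrt{dP_t^k\,dQ_t^k}\le\sqrt\alpha+\sqrt\beta .$$
So $e^{\max}(m,k)$ stays away from zero.

*Case 2: $\omega\to\infty$.* Then $n\log\lambda\ge\log(1+\omega)\to\infty$. By Chebyshev's inequality, both $P^k(N>\lambda^{1/3}m)$ and $Q^k(N<\lambda^{2/3}m)$ are at most $9/(n\log\lambda)^2$. Apply $(*)$ with $g=\mathbf 1_{(t,\infty)}$.

For maximal selection, put $\mu=\sqrt\lambda$ and choose $y>t$ with $P(X>y)=a/\mu$. Accept if the $m$th highest observation exceeds $y$. Under $P$, the count above $y$ has mean $m/\mu$ and variance at most $m(b+1-1/\mu)/\mu$. Under $Q$, it stochastically dominates a binomial variable with mean $\mu m$ and variance at most $\mu mb$. Using Chebyshev's inequality, (3), and $(\mu-1)^2/\mu\ge(\log\mu)^2$, we get
$$\alpha\le\frac1{(n\log\mu)^2}+\frac2{n\log\mu}\to0,\qquad \beta\le\frac1{(n\log\mu)^2}\to0 .$$

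*Case 3: $\omega$ is bounded and $mh\to\infty$.* Again $\lambda$ is bounded. Let $v=(q'-p')/(q'+p')$ above $t$, where $p',q'$ are the densities of $P',Q'$. Set $v=0$ below $t$ and where both densities vanish. Put
$$K=m\int\frac{(q'-p')^2}{q'+p'}\ge2mh\to\infty,\qquad Z=\sum_{i=1}^kv(x_i).$$
We have $\int v(p'+q')=0$ and $\int v(q'-p')=\int v^2(p'+q')=K/m$. So $Z$ has mean $-K/2$ under $P$ and $\lambda K/2$ under $Q$. Its variance is at most $\lambda K$ under both.

Let $\eta=d/(ab)=\omega/(nb)$. By (4), $q'/p'\ge(1-d/b)/(1+d/a)\ge1-\eta$, so $v\ge-\eta$. Hence $g=v+\eta\mathbf 1_{(t,\infty)}$ is nonnegative, and $\sum_ig(x_i)=Z+\eta N$. By (3), $\eta N$ has variance at most $4\lambda\omega^2$ in both states.

Under $P$, the sum has mean $M=\eta m-K/2\in[0,4\omega n]$. Under $Q$, its mean is at least $M+K$. Its variance is $O(K)$ in both states. So $(*)$ applies with $c_0=M+K^{2/3}$ and $c_1=M+K/2$, because
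$$(c_1/c_0)^n\ge1+\frac{n(K/2-K^{2/3})}{4\omega n+K^{2/3}}\ge1+\frac{K/2-K^{2/3}}{4\omega+K^{2/3}}\to\infty .$$

For maximal selection, let $Z_m$ be the sum of $v$ over the $m$ highest observations, and accept if $Z_m>0$. If $N\le m$, then $Z_m=Z$. If $N>m$, then by MLR $Z_m$ omits the $N-m$ smallest of the $N$ terms from observations above $t$. Therefore
$$\frac mN\,Z\le Z_m\le Z+\eta(N-m).$$
Under $Q$, we have $Z>0$, and hence $Z_m>0$, with probability tending to one. Under $P$, the variable $\eta(N-m)$ is bounded in probability and $Z/K\to-1/2$ in probability. So $Z_m<0$ with probability tending to one. □

**Proof of Theorem 2.** Finiteness of the relative entropies makes $P$ and $Q$ mutually absolutely continuous. We use the converse half of Stein's lemma. If $D(R\|W)<\infty$, $0\le\varphi\le1$, and $R^k\varphi$ stays away from zero, then
$$W^k\varphi\ge\exp[-kD(R\|W)-o(k)].\tag{5}$$
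This follows from the law of large numbers for the log likelihood ratio under $R$.

*Step 1: A dual formula.* We claim that
$$\mathcal E(R)=\min\{D(R\|W)+\rho\log\lambda:\ \lambda\ge1,\ W\le\lambda P\},\tag{6}$$
where $W$ ranges over distributions. Take any distribution $V$ with $(1-\rho)V\le R$ and $D(V\|P)<\infty$. The measure $R-(1-\rho)V$ has mass $\rho$, and $\int\log(w/p)\,dV\le D(V\|P)$ by Gibbs' inequality. Hence, for $W\le\lambda P$,
$$D(R\|W)=D(R\|P)-\int\log\frac wp\,dR\ge D(R\|P)-(1-\rho)D(V\|P)-\rho\log\lambda .$$
Equality holds for $V=W=V_R$ and $\lambda=\tau/(1-\rho)$, because then $w/p=\lambda$ wherever $r>\tau p$. This proves (6), and also the minimality of $V_R$ asserted after (2).

Define $C=\inf_R\max\{D(R\|Q),\mathcal E(R)\}\le D(Q\|P)$.

*Step 2: No rule does better.* By (5), (6) and Proposition 1, if $R^k\varphi$ stays away from zero then $\alpha\ge\exp[-k\mathcal E(R)-o(k)]$. Taking $R=Q$ gives the lower bound on $\alpha$ in (i).

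For general $R$, either $R^k\varphi\ge1/2$, or $R^k(1-\varphi)\ge1/2$. In the second case (5) gives $\beta\ge\exp[-kD(R\|Q)-o(k)]$. Hence $e^*\ge\exp[-kC-o(k)]$.

*Step 3: A rule for finitely many outcomes.* Suppose observations take $J$ values, each of positive probability. For a vector of counts $\nu$ with total $|\nu|$, let $\mathcal T_\nu$ be the set of sequences with those counts. We use the standard bounds (Cover and Thomas, 2006, Section 11.1)
$$(|\nu|+1)^{-J}e^{-|\nu|D(\bar\nu\|P)}\le P^{|\nu|}(\mathcal T_\nu)\le e^{-|\nu|D(\bar\nu\|P)},\qquad \bar\nu=\nu/|\nu| .$$

Fix a possible empirical distribution $R$ of $k$ observations. Define hidden counts $\nu(y)=\lceil(1-\rho)kV_R(y)\rceil\le kR(y)$ and shown counts $\mu=kR-\nu$. Then $|\mu|\le n$. A presample with empirical distribution $R$ has exactly
$$N_R=\prod_y\binom{kR(y)}{\mu(y)}$$
subsets with counts $\mu$. List each set of $|\mu|$ labels independently with probability $\min\{1,k^2/N_R\}$. Accept a report if its set is listed and its counts are $\mu$. A presample with empirical distribution $R$ is rejected with probability at most $e^{-k^2}$.

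Count in two ways the pairs made of a sequence in $\mathcal T_{kR}$ and a subset with counts $\mu$. This gives $N_R|\mathcal T_{kR}|=\binom k{|\mu|}|\mathcal T_\mu||\mathcal T_\nu|$. By the union bound, the probability of acceptance under $P$ is at most
$$\frac{k^2}{N_R}\binom k{|\mu|}P^{|\mu|}(\mathcal T_\mu)=k^2\,\frac{P^k(\mathcal T_{kR})}{P^{|\nu|}(\mathcal T_\nu)}\le\exp[-k\mathcal E(R)+o(k)].$$
The $o(k)$ is uniform in $R$, since $D(\cdot\|P)$ is uniformly continuous on the simplex.

Now fix $\gamma>0$. Draw such a list for every empirical distribution with $D(R\|Q)\le\gamma$, and accept any report accepted for one of them. There are at most $(k+1)^J$ empirical distributions. So, on average over the lists,
$$\alpha\le\exp\Big[-k\inf_{D(R\|Q)\le\gamma}\mathcal E(R)+o(k)\Big],\qquad\beta\le\exp[-k\gamma+o(k)].\tag{7}$$
By Markov's inequality, some realization has both errors at most three times their averages. It therefore satisfies (7) too.

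*Step 4: Continuous outcomes.* Let $\Pi_j$ be increasingly fine finite partitions generating the Borel sets. Let $D_j$ denote relative entropy on $\Pi_j$, so that $D_j\uparrow D$.

We need a compactness fact. Suppose $W_j\le\lambda_jP$ and
$$D(R_j\|Q)\le\gamma+o(1),\qquad D_j(R_j\|W_j)+\rho\log\lambda_j\le\kappa+o(1).$$
Then a subsequence of $(R_j,W_j,\lambda_j)$ converges, setwise in the measures, to a triple with
$$W\le\lambda P,\qquad D(R\|Q)\le\gamma,\qquad D(R\|W)+\rho\log\lambda\le\kappa.\tag{8}$$
Indeed, the $\lambda_j$ are bounded, and the densities $dR_j/dQ$ and $dW_j/dP$ are uniformly integrable. The Dunford–Pettis theorem gives a convergent subsequence. For fixed $i$, the function $D_i$ is lower semicontinuous, and $D_i\le D_j$ for $j\ge i$. Letting $j\to\infty$ and then $i\to\infty$ gives (8).

Suppose now that $\gamma\ge0$ and that $\mathcal E(R)>\kappa$ whenever $D(R\|Q)\le\gamma$. We claim that, for some $j$, the problem discretized on $\Pi_j$ has $\mathcal E(R)>\kappa+1/j$ whenever $D(R\|Q)\le\gamma+1/j$. Null cells are discarded.

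If not, take for each $j$ a violating $R_j$ and a minimizer $(W_j,\lambda_j)$ in (6). Within each cell, extend $R_j$ in proportion to $Q$ and $W_j$ in proportion to $P$. The compactness fact and (6) then give a contradiction.

By (7), for large $k$ there are rules with $\alpha\le e^{-k\kappa}$ and $\beta\le e^{-k(\gamma+1/(2j))}$. Taking $\gamma=0$ and $\kappa<\mathcal E(Q)$ proves (i). Taking $\gamma=\kappa<C$ proves $e^*=\exp[-kC+o(k)]$.

The compactness fact also shows that the infimum defining $C$ is attained. Moreover $C>0$, since $C=0$ would force $Q=R=W=P$.

*Step 5: The second formula for $C$.* For $W\ll P$ and a constant $\kappa$, Chernoff's identity states that
$$\inf_R\max\{D(R\|Q),D(R\|W)+\kappa\}=\sup_{0<s<1}\Big\{s\kappa-\log\int q^{1-s}w^s\Big\}.$$
It follows from convex separation in the plane and the equality
$$\inf_R\{(1-s)D(R\|Q)+sD(R\|W)\}=-\log\int q^{1-s}w^s .$$
By (6), it remains to check that $w_\lambda$ maximizes $\int q^{1-s}w^s$ among densities $w\le\lambda p$, for every $s$. This is trivial for $\lambda=1$. For $\lambda>1$, concavity gives
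$$q^{1-s}(w^s-w_\lambda^s)\le s(q/w_\lambda)^{1-s}(w-w_\lambda)\le sc^{s-1}(w-w_\lambda).$$
The second inequality holds because $q/w_\lambda\ge1/c$, with strict inequality only where $w_\lambda=\lambda p\ge w$. Integrating completes (ii).

*Step 6: Maximal selection.* As before, a subscript $t$ denotes censoring at $t$. Suppose $R(X>t)>\rho$. With $R^k$-probability tending to one, the censored data determine the $n$ highest observations. Split that event according to the decision and apply (5) to the censored laws. This gives
$$\limsup\,-\tfrac1k\log e^{\max}(n,k)\le\max\{D(R_t\|P_t),D(R_t\|Q_t)\}.$$
It suffices to find $R$ and $t$ with $R(X>t)>\rho$ for which both entropies are at most $C$ and one is smaller. If the other equals $C$, mix $R$ with a little of that entropy's reference law, $P$ or $Q$. By convexity, $C>0$, and finiteness of $D(P\|Q)$ and $D(Q\|P)$, both entropies then fall below $C$.

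By Step 5 and the compactness fact, there are $\lambda$ and $R$ with
$$D(R\|Q)\le C,\qquad D(R\|W)+\rho\log\lambda\le C,$$
where $W$ has density $w_\lambda$. Choose $t$ with $R(X>t)=\rho+\varepsilon<1$, for a small $\varepsilon>0$.

If $\lambda=1$, then $W=P$. The conditional laws of $P$ and $Q$ below $t$ differ, because $q/p$ is strictly increasing. The conditional law of $R$ differs from at least one of them. By the chain rule, censoring strictly lowers the corresponding entropy.

If $\lambda>1$, then $w_\lambda/p$ is increasing and nonconstant. So $W(X\le y)/P(X\le y)$ is increasing in $y$, and is below one whenever $0<P(X\le y)<1$. Its value at $t$ therefore stays away from one as $\varepsilon\downarrow0$. Hence, for small $\varepsilon$,
$$D(R_t\|P_t)\le D(R_t\|W_t)+(\rho+\varepsilon)\log\lambda+(1-\rho-\varepsilon)\log\frac{W(X\le t)}{P(X\le t)}<C.$$
Also $D(R_t\|Q_t)\le D(R\|Q)\le C$. This proves (iii). □

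**Proof of Theorem 3.** Let $P$ be the law at $\theta_0$, and put $Z_k=k^{-1/2}\sum_i\dot\ell(x_i)$. We use three standard facts (van der Vaart, 1998, Chapters 6 and 7).

First, the log likelihood ratio of $z$ against $0$ is $zZ_k-z^2I/2+o_P(1)$, and the laws are mutually contiguous. Second, by Le Cam's third lemma, a normalized sum of a centered square-integrable function $g$ has its limiting mean shifted by $z\operatorname{Cov}_P(g,\dot\ell)$ under $z$. Third, every sequence of procedures with finitely many actions has a subsequence whose action probabilities converge, for each $z$, to those of a procedure in the experiment $\mathcal N(z,1/I)$.

*Sufficiency.* By the third fact, the limit superior of the full-information payoff is at most the value of that normal experiment. This value is attained by increasing cutoffs (Karlin and Rubin, 1956).

Let $g=2B+\max\{-B,\min\{\dot\ell,B\}\}$, and let $\bar g$ be its mean under $P$. For large $B$, $\operatorname{Cov}_P(g,\dot\ell)>0$. Take $T$ from Proposition 2. If $n/\sqrt k\to\infty$, then $(\sqrt k/n)\log\xi\to0$, so under each $z$ the delta method gives
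$$\frac{\bar g\sqrt k}{\operatorname{Cov}_P(g,\dot\ell)}\log\frac T{k\bar g}\ \Rightarrow\ \mathcal N\Big(z,\frac{\operatorname{Var}_Pg}{\operatorname{Cov}_P(g,\dot\ell)^2}\Big).$$
Apply the optimal cutoffs to this increasing function of $T$. The limiting variance tends to $1/I$ as $B\to\infty$, and bounded convergence gives efficiency.

*Necessity.* Consider testing $z=0$ against $z=1$ with loss $\alpha+\beta$, and let $\Lambda_k$ be the likelihood ratio. The loss of a test $\varphi$ exceeds the full-information minimum by at least
$$P^k\big[\,|\Lambda_k-1|\cdot|\varphi-\mathbf 1\{\Lambda_k>1\}|\,\big].$$
Since $\Lambda_k$ has a continuous limit law, efficiency requires tests with
$$P^k\big|\varphi-\mathbf 1\{Z_k>I/2\}\big|\to0 .$$

Take a function $v$ with $|v|\le1$, $\int v\,dP=0$ and $\int v\dot\ell\,dP=-\gamma<0$. For fixed $y>0$ and large $k$, let $R$ have density $(1+yv/\sqrt k)p$. Then $R^k$ is contiguous to $P^k$, and Le Cam's third lemma gives
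$$R^k\varphi\to1-\Phi\big((I/2+y\gamma)/\sqrt I\big),\tag{9}$$
where $\Phi$ is the standard normal distribution function.

Suppose $n\le B\sqrt k$ along a subsequence. Since $P\le(1-y/\sqrt k)^{-1}R$, Proposition 1 gives
$$\liminf R^k\varphi\ge e^{-By}\big[1-\Phi(\sqrt I/2)\big].$$
For large $y$ this contradicts (9). That proves (i).

For (ii), suppose $n/k\le\rho<1$ along a subsequence. Choose $t$ with $\rho<P(X>t)<1$. Because $\dot\ell$ is not constant below $t$, we can choose $v$ to vanish above $t$. Then $R_t=P_t$, and the censored data determine the $n$ highest observations with probability tending to one. So $R^k\varphi-P^k\varphi\to0$, contradicting (9). □

**Proof of Corollary 1.** Take the low state to be zero, and put $c^2=n^2\log(1+k/n^2)\ge\log(1+k)$.

First let $n^2\le k$. Then $n^2/(2k)\le m/k\le\min\{n^2/k,2/3\}$. Let $H$ be the normal hazard rate. Standard tail bounds show that $H(t-1)$ and $H(t)$ are both within universal constant factors of $c/n$. Moreover,
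$$\min\{\delta,1\}H(t-1)\le\log\lambda=\int_{t-\delta}^tH\le\delta H(t).$$
So $\delta c\to\infty$ implies $\Delta\to\infty$.

Conversely, if $\delta c$ is bounded, so is $n(\lambda-1)\le\lambda^n-1$. Normal laws truncated at $t$ form an exponential family with variance at most one, so $h\le1-e^{-\delta^2/8}$. Thus $mh\le n^2\delta^2/8$ is bounded too. Now apply Theorem 1.

If $n^2>k$, then $c$ is of order $\sqrt k$. The condition $\delta\sqrt k\to\infty$ is necessary even under full information. It is sufficient because the evaluator can use $\lfloor\sqrt k\rfloor$ observations.

Finally, $e^{\max}$ decreases with the sample size. We have $m(\lfloor\sqrt n\rfloor,k)\le n$, and $m(\lceil\sqrt{2n}\rceil,k)\ge n$ when $n\le k/8$. Theorem 1 and the first equivalence give the second. When $n>k/8$, necessity again follows from the full-information bound. □

**Proof of Proposition 3.** Let $\pi$ be the prior, and put
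$$U(x)=\int[u(\theta,a_2)-u(\theta,a_1)]\prod_if(x_i|\theta)\,d\pi(\theta).$$
Accepting the presamples in a set $A$ yields $\int_AU$, relative to always rejecting. Universal silence, with the best constant action taken after every report, is an equilibrium. So consider a rule whose set $A$ satisfies $\int_AU>\max\{0,\int U\}$. This rule rejects silence.

Let $\sigma_S(x)$, for $x\in A$, be a mixed strategy that uses only accepted reports. Define the *weight* of a report by
$$U_S(x_S)=\int\mathbf 1_A(x)\sigma_S(x)U(x)\,dx_{-S}.$$
Acceptance is a best response to a report of nonnegative weight.

Let $\Psi(y)=\sqrt{1+\min\{y,0\}^2}-1$. This function is convex, continuously differentiable and Lipschitz. Its derivative is negative for $y<0$ and zero otherwise. Choose $\sigma$ to minimize $\sum_S\int\Psi(U_S)\,dx_S$. A minimizer exists because the objective is convex and continuous, and the strategies form a closed bounded convex set in a finite product of copies of $L^2(|U|\,dx)$.

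By the first-order condition, almost every $x\in A$ uses only accepted reports that minimize $U(x)\Psi'(U_S(x_S))$. Call an accepted report *good* if its weight is nonnegative. It follows that almost every $x$ with $U(x)<0$ that has a good report uses only good reports.

Now let the evaluator accept exactly the good reports. A researcher with a good report keeps his probabilities on good reports and moves the remaining probability to one of them. Every other researcher stays silent. This is a best response for the researcher.

Up to a null set, only presamples with $U\ge0$ have moved to good reports. So these reports keep nonnegative weight, and the evaluator's payoff is at least
$$\sum_S\int\max\{U_S,0\}\,dx_S\ge\int_AU>\int U .$$
The last inequality shows that the silent presamples have negative total weight, so rejecting silence is optimal. No other report is sent. The profile is therefore an equilibrium.

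Conversely, take any equilibrium. Almost every presample obtains the highest acceptance probability among its reports. The same outcome results from drawing $y$ uniformly on $[0,1]$ and accepting the reports whose equilibrium acceptance probability exceeds $y$. This is a lottery over rules. □

**Proof of Proposition 4.** Couple $y\sim W^k$ and $x\sim P^k$ as in Proposition 1. Fix $y$ and a strategy accepted at $y$ with probability at least $\varphi(y)-\varepsilon$. Run the mechanism with this strategy on both $x$ and $y$, using the same random draws.

The set inspected in the run on $y$ has at most $n$ elements and is independent of which coordinates were kept. If all its elements were kept, the two runs coincide. So the conditional expectation of $\varphi(x)$ given $y$ is at least $\lambda^{-n}(\varphi(y)-\varepsilon)$. Let $\varepsilon\downarrow0$ and integrate over $y$.

The impossibility arguments for designed selection in Theorems 1–3 concern two-action problems, and use only this inequality and $0\le\varphi\le1$. The constructions remain available. □
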